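# Minimax Variance Estimation for Discrete Back-Door and Front-Door Estimands Under Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Raichev, Dechter, Tian and Ihler select a causal estimand by estimating its variance, using the bootstrap or Fisher information. We determine how accurately that variance can be estimated. Consider the empirical back-door or front-door estimator from $m$ samples, with empty cells scored as zero. Assume a bounded outcome, a fixed number of treatment values, fixed overlap, and an adjustment set with $k$ configurations. The minimax root mean squared error for $m$ times its finite-sample variance is of order

$$r(m,k)=\frac1{\sqrt m}+\frac{\log^2 m}{m}\sqrt{\min\Big\{k,\frac m{\log m}\Big\}} .$$

The parametric rate is therefore attainable exactly when $k=O(m/\log^4m)$. With no bound on $k$, the optimal rate is $\sqrt{\log^3m/m}$. A linear-time estimator attains these rates. For the front door with a binary treatment, the bootstrap and the Fisher plug-in on the observed support are both inconsistent when $k\asymp m$. Both can select the worse of two unbiased estimators with probability tending to one.

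## 1 The Problem

An adjustment set $Z$ and $m$ independent records of $(X,Z,Y)$ give an estimate of $\mathbb E[Y\mid do(x^*)]$ through one of the formulas

$$\hat\psi_{bd}=\sum_z\hat P(z)\,\bar Y_{x^*,z},\qquad 
\hat\psi_{fd}=\sum_z\hat P(z\mid x^*)\sum_x\hat P(x)\,\bar Y_{x,z}.$$

Here $\hat P$ is the empirical distribution, $\bar Y_{x,z}$ is the mean outcome among records with values $(x,z)$, and $0/0=0$.

When the diagram does not rank the available sets, Raichev et al. [2026] compare estimates of

$$\tau(P)=m\operatorname{Var}_P(\hat\psi).$$

For fixed $P$, this converges to the asymptotic variance. However, the number of configurations of $Z$ is exponential in the number of its variables, and it can easily be comparable to $m$.

**How well can any method estimate $\tau$ from the same $m$ records?**

## 2 Motivating Example

Take the *chain diagram* $X\to V_1\to V_2\to Y$, with a latent common cause $U$ of $X$ and $Y$. Both $\{V_1\}$ and $\{V_2\}$ are front-door sets. Let $x^*=1$, and use the following model.

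- $X=U$ is binary, with $P(X=1)=3/4$.
- $V_1$ is independent of $X$ and uniform on $m/4$ values.
- $V_2=+1$ on half of these values and $V_2=-1$ on the rest.
- $Y=(1-U)V_2$.

Both estimators are exactly unbiased. Theorem 3 gives the following limits, relative to the true variance for $V_2$.

| Set | True variance | Fisher plug-in | Bootstrap | Section 5 |
|---|---|---|---|---|
| $\{V_1\}$ | 1.33 | 0.63 | 0.91 | 1.33 |
| $\{V_2\}$ | 1 | 1 | 1 | 1 |

Both existing methods choose $\{V_1\}$. They underestimate the variance that comes from the random set of empty cells.

## 3 Background

**Model.** Fix $d\ge2$ and $0<\eta<1/d$. Let $\mathcal P_k$ be the set of distributions in which

- $X$ has $d$ values and $Z$ has at most $k$ values;
- $|Y|\le1$;
- $P(x\mid z)\ge\eta$ for all $x$, whenever $P(z)>0$.

Constants $c,C$ may depend on $d$, $\eta$ and a fixed moment order, but not on $m$, $k$ or $P$. We write $\|\cdot\|_q$ for the $L^q$ norm.

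**The variance estimators of Raichev et al. [2026].**

- The *bootstrap*, with unlimited resamples, is $\hat\tau_{BS}=\tau(\hat P)$.
- The *Fisher plug-in* is $\hat\tau_{PI}=\nabla\psi^\top I^{-1}\nabla\psi$ at $\hat P$. To define it when cells are empty, we use the multinomial model on the observed configurations. It is then the variance under $\hat P$ of the gradient of $\psi$.

**Earlier work.** The closest setting is that of Zeng et al. [2024]. They show that the back-door estimator has variance $O(1/m)$ for every $k$, and they give minimax bounds for the effect itself. Qiu et al. [2024] estimate a post-stratification variance consistently with sparse strata, provided a vanishing fraction of strata have a singleton arm. Abadie and Imbens [2008] show that the bootstrap fails for matching. Cattaneo et al. [2018] correct variance estimators in linear regression with many covariates. We know of no earlier minimax rate for $\tau$.

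Several ideas used here are borrowed.

- The variance of an occupancy count involves its mean at twice the sample size [Gnedin et al. 2007].
- Such means can be estimated by the alternating series of Good and Toulmin [1956]. We use the binomial smoothing of Efron and Thisted [1976], with the analysis of Orlitsky et al. [2016].
- Polyanskiy and Wu [2019] find the rates for species extrapolation up to logarithmic factors, and show that doubling is the critical ratio. Our problem lies at that ratio, and we determine its logarithmic factor.
- Lower bounds from pairs of Poisson mixtures follow Wu and Yang [2016] and Polyanskiy and Wu [2019].

**Standard facts.**

- **(F1)** If $B\sim\mathrm{Bin}(n,p)$, then $\|B+1\|_q\le C(1+np)$ and $\|(B+1)^{-1}\|_q\le C/(1+np)$.
- **(F2)** For $q\ge2$, a sum of $n$ martingale differences, each of $L^q$ norm at most $s$, has norm at most $Cs\sqrt n$ (Burkholder's inequality).
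- **(F3)** For a function $f$ of independent inputs, $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$ whenever $f_i$ does not depend on input $i$ [Efron and Stein 1981].
- **(F4)** The total variation distance between $\mathrm{Bin}(m,w)$ and $\mathrm{Poi}(mw)$ is at most $w$ [Barbour and Hall 1984].
- **(F5)** The Laguerre polynomial $\mathcal L_L(s)=\sum_i\binom Li(-s)^i/i!$ satisfies $|\mathcal L_L(s)|\le e^{s/2}$ for $s\ge0$ [Szegő 1975].

## 4 Contribution

**Theorem 1 (variance estimation).** *For either the back-door or the front-door estimator, all $m\ge m_0(d,\eta)$ and all $k\ge1$,*

$$c\,r(m,k)\le\inf_{\tilde\tau}\sup_{P\in\mathcal P_k}\|\tilde\tau-\tau(P)\|_2\le C\,r(m,k).$$

*The estimator $\hat\tau$ of Section 5 attains the upper bound. The lower bound holds already for $Y\in\{-1,0,1\}$.*

The same rate governs selection when the domain is large.

**Theorem 2 (selection).** *Let $m\ge m_0(d,\eta)$.*

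*(a) Consider two back-door or front-door estimators whose distributions lie in $\mathcal P_k$, with $\tau_1\ne\tau_2$. Choosing the smaller value of $\hat\tau$ selects the larger variance with probability at most $C\,r(m,k)^2/(\tau_1-\tau_2)^2$.*

*(b) Let $d=2$ and $k\ge C_1m/\log^4m$, where $C_1=C_1(\eta)$ is large enough. For every selection rule there is a model on the chain diagram with these properties: both triples $(X,V_i,Y)$ have distributions in $\mathcal P_k$, $|\tau_1-\tau_2|\ge c\,r(m,k)$, and the rule selects the larger variance with probability at least $1/3$.*

The last theorem measures how far the existing methods are from this rate. Put $g_i=\exp(e^{-i}-1)$ for $i=1,2$.

**Theorem 3 (bootstrap and Fisher plug-in).** *Fix $\rho\ge1$ and $\delta>0$. Let $K$ be even, with $m^{1/2+\delta}\le K\le m/(1+\rho)$. There is a model on the chain diagram in which $X$ is binary, $V_1$ has at most $K+1$ values, $P(X=1\mid V_i)=\rho/(1+\rho)$, and both front-door estimators are unbiased. After division by $K/(\rho m)$, the following limits hold in probability as $m\to\infty$.*

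| Set | $\tau$ and $\hat\tau$ | $\hat\tau_{PI}$ | $\hat\tau_{BS}$ |
|---|---|---|---|
| $\{V_1\}$ | $(1-e^{-1})(1+\rho/e)$ | $1-e^{-1}$ | $1-g_2+\rho(g_1-g_2)$ |
| $\{V_2\}$ | $1$ | $1$ | $1$ |

Three cases are worth noting.

- For $\rho=1$, the first row is $0.86,\ 0.63,\ 0.69$, so both methods have error of order $K/m$. At $K\asymp m^{0.9}$ this is $m^{-0.1}$, while the optimal error is $m^{-1/2}$.
- For $\rho=3$, we obtain the motivating example.
- For large $\rho$, the Fisher plug-in selects an estimator whose mean squared error is larger by a factor of order $\rho$.

## 5 Algorithm

**A common form.** Partition the treatment values into a *weight group* and *outcome groups*, indexed by $j$.

- Front door: the weight group is $\{x^*\}$, and each other value is an outcome group.
- Back door: the weight group is $\{x:x\ne x^*\}$, and $\{x^*\}$ is the only outcome group.

The *cell* $\mathbf c_z$ is the multiset of pairs $(X_i,Y_i)$ with $Z_i=z$. In a cell $\mathbf c$, let $N$ count all records, $A$ those in the weight group, and $B_j$ those in group $j$. Let $\bar Y_j$ and $S_j^2$ be the mean and the unbiased sample variance of the outcomes in group $j$. Put

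$$t_j(\mathbf c)=A\bar Y_j,\qquad T_j=\sum_zt_j(\mathbf c_z).$$

For the front door, let $n_*$ and $n_j$ be the sample counts of $x^*$ and of group $j$. Put $\hat\beta_j=n_j/n_*$ and $\hat\theta_j=T_j/n_*$, both zero if $n_*=0$. For the back door, put $\hat\beta_1=1$ and $\hat\theta_1=0$. In both cases,

$$m\hat\psi=\sum_i1\{X_i=x^*\}Y_i+\sum_j\hat\beta_jT_j. \tag{1}$$

For parameters $(\beta,\theta)$, define

$$\ell(x,y)=1\{x=x^*\}y+\sum_j\theta_j\big(1\{x\in\text{group }j\}-\beta_j1\{x=x^*\}\big),$$

$$h(\mathbf c)=\sum_{o\in\mathbf c}\ell(o)+\sum_j\beta_jt_j(\mathbf c).$$

The *score* of a record $o_i$ in cell $\mathbf c$ is $\zeta_i=h(\mathbf c)-h(\mathbf c-o_i)$. Finally, put

$$(Q_j,Q_j')=\begin{cases}(\bar Y_j^2,\ \bar Y_j^2),&B_j\le1,\\[2pt] \big(S_j^2/B_j,\ S_j^2/(B_j-1)\big),&B_j\ge2.\end{cases}$$

**Parity-corrected estimator for variance:**

1. Compute the scores $\hat\zeta_i$ using $(\hat\beta,\hat\theta)$.
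2. With $w_j=A(A-1)Q_j-A^2Q_j'$, compute
$$\hat\tau_0=\frac1m\sum_i\hat\zeta_i^2-\Big(\frac1m\sum_i\hat\zeta_i\Big)^2+\frac1m\sum_j\hat\beta_j^2\sum_zw_j(\mathbf c_z).$$
3. Let $L=\lceil\log_2m\rceil$ and $\omega(n)=\Pr\{\mathrm{Bin}(L,\tfrac12)\ge n\}$. Compute
$$\hat\Gamma_j=\frac1m\sum_zu_j(\mathbf c_z),\qquad u_j=A(A-1)(-1)^{B_j}\omega(B_j)(\bar Y_j^2-Q_j).$$
4. Return $\hat\tau=\hat\tau_0-\sum_j\hat\beta_j^2\hat\Gamma_j$.

Advantages:

- It takes $O(m)$ arithmetic operations once the records are grouped by $z$.
- It needs no resampling and no knowledge of $k$ or $\eta$.

Disadvantage:

- The output can be negative. Truncating it at zero does not increase its error.

## 6 Analysis

For a distribution $P$, put

$$a_z=mP(\text{weight group},z),\qquad b_{jz}=mP(\text{group }j,z),\qquad\mu_{jz}=\mathbb E[Y\mid\text{group }j,z],$$

$$\kappa(P)=\max_{j,z}\frac{1+mP(z)}{1+b_{jz}}.$$

On $\mathcal P_k$ we have $\kappa\le1/\eta$. Lemmas 1, 2 and 6 need only $P(x^*)\ge\eta$, provided their constants may grow polynomially in $\kappa$. We use that form once, for the bootstrap.

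### 6.1 From a fixed sample size to a Poisson sample size

For a function $g$ of a cell, put

$$\partial_og(\mathbf c)=g(\mathbf c+o)-g(\mathbf c),\qquad \Lambda=\frac{N+1}{1+\min_jB_j}.$$

Say that $g$ has *order* $s$ if, for some fixed exponent $p$, its differences of orders $i=0,1,2$ are bounded by $C\Lambda^p(N+1)^{s-i}$. We use three rules.

- A sum $\sum_{o\in\mathbf c}f(o)$ with bounded $f$ has order $1$.
- The functions $1\{B_j\ge1\}/B_j$ and $1\{B_j\ge2\}/(B_j-1)$ have order $-1$, because $1/(B_j+1)\le\Lambda/(N+1)$. For the same reason, $1\{B_j=0\}$, $1\{B_j=1\}$ and $e^{-B_j}$ have every negative order.
- Orders add under products. This follows from the discrete product rule, since adding a record changes $N+1$ and $\Lambda$ by a factor of at most two.

In particular, $t_j$ and $w_j$ have order $1$.

Call $g$ *$R$-regular* if

$$g(\emptyset)=0,\qquad|\partial_og|\le R\Lambda^p,\qquad|\partial_o\partial_{o'}g|\le\frac{R\Lambda^p}{N+1}.$$

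One fixed $p\ge3$ serves for the whole paper. A function of order $1$ that vanishes on the empty cell is $C$-regular. We allow $g$ to depend on $z$, with uniform bounds.

Let $G_n=\sum_zg(\mathbf c_z)$ be computed from the first $n$ records of an infinite sample. Let $M\sim\mathrm{Poi}(m)$ be independent of the sample.

**Lemma 1.** *Let $g$ be $R$-regular and put $\gamma=\mathbb E[G_{M+1}-G_M]$. For every fixed $q\ge2$,*

$$|\mathbb EG_m-\mathbb EG_M|\le CR,\qquad\|G_m-\mathbb EG_M\|_q\le CR\sqrt m,$$

$$|\operatorname{Var}G_m-\operatorname{Var}G_M+m\gamma^2|\le CR^2\sqrt m.$$

*Proof.* Write $C_n$ for a bound of the form $C(1+n/m)^C$. By (F1) and Hölder's inequality, cell $z$ of a sample of size $n$ satisfies

$$\|\Lambda^p\|_q\le C_n,\qquad P(z)\Big\|\frac{\Lambda^p}{N+1}\Big\|_q\le\frac{C_nP(z)}{1+nP(z)}\le\frac{C_n}{n+1}. \tag{2}$$

The polynomial dependence on $\kappa$ enters here.

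Put $I_n=G_{n+1}-G_n$ and $\gamma_n=\mathbb EI_n$. By (2), $\|I_n\|_q\le RC_n$. Each increment of the Doob martingale of $G_n$ has norm at most $2\|I_{n-1}\|_q$. So (F2) gives

$$\|G_n-\mathbb EG_n\|_q\le RC_n\sqrt n. \tag{3}$$

*The mean.* A second difference of $G_n$ vanishes unless the two added records fall in the same cell. Hence (2) gives $|\gamma_{n+1}-\gamma_n|\le RC_n/(n+1)$. It follows that

$$|\gamma_n-\gamma_m|\le RC_n|n-m|/m.$$

For $n\ge m/2$ this is obtained by summation, and for $n<m/2$ it follows from $|\gamma_n|+|\gamma_m|\le CR$.

Write $\alpha(n)=\mathbb EG_n$. Summing once more gives

$$\|\alpha(M)-\alpha(m)-(M-m)\gamma_m\|_2\le R\,\|C_M(M-m)^2/m\|_2\le CR.$$

This proves the first claim, and (3) then gives the second. Since $\gamma=\mathbb E\gamma_M=\gamma_m+O(R/\sqrt m)$, it also shows that

$$\operatorname{Var}\alpha(M)=m\gamma^2+O(R^2\sqrt m).$$

*The variance.* Put $v(n)=\operatorname{Var}G_n$ and

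$$f_n=\mathbb E[I_n\mid\text{first }n\text{ records}]=\sum_zP(z)\,\mathbb E_{o\sim P(\cdot\mid z)}\,\partial_og(\mathbf c_z).$$

By (2), deleting one record changes $f_n$ by at most $RC_n/n$ in $L^2$. So (F3) gives $\operatorname{Var}f_n\le R^2C_n/n$ for $n\ge1$, while $f_0$ is constant. Together with (3),

$$|v(n+1)-v(n)|\le\operatorname{Var}I_n+2|\operatorname{Cov}(G_n,f_n)|\le R^2C_n.$$

Thus $\mathbb Ev(M)=v(m)+O(R^2\sqrt m)$. The identity $\operatorname{Var}G_M=\mathbb Ev(M)+\operatorname{Var}\alpha(M)$ finishes the proof. ∎

From now on, $h$ and $\zeta_i$ use the population parameters. For the front door these are

$$\beta_j=\frac{P(\text{group }j)}{P(x^*)},\qquad\theta_j=\frac{\mathbb ET_j}{mP(x^*)}.$$

For the back door they are $\beta_1=1$ and $\theta_1=0$. Since $\beta_j\le1/\eta$ and $|\theta_j|\le1$, the function $h$ is $C$-regular. Let $H_n=\sum_zh(\mathbf c_z)$ on $n$ records, and let $\gamma=\mathbb E[H_{M+1}-H_M]$.

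**Lemma 2.** *For every fixed $q\ge2$, $\|\hat\beta_j-\beta_j\|_q+\|\hat\theta_j-\theta_j\|_q\le C/\sqrt m$. Moreover,*

$$\tau=\frac1m\operatorname{Var}H_M-\gamma^2+O(m^{-1/2}).$$

*Proof.* For the back door, $m\hat\psi=H_m$ and Lemma 1 applies directly.

For the front door, $|\hat\theta_j|\le1$ and

$$mP(x^*)(\hat\theta_j-\theta_j)=\hat\theta_j\big(mP(x^*)-n_*\big)+T_j-\mathbb ET_j,$$

$$|\hat\beta_j-\beta_j|\le\frac{2|n_j-\beta_jn_*|}{n_*+1}+\beta_j1\{n_*=0\}.$$

The first claim follows from (3), (F1) and (F2). Equation (1) gives the exact identity

$$m\hat\psi-H_m=\sum_j(n_j-\beta_jn_*)(\hat\theta_j-\theta_j).$$

Hence $\|m\hat\psi-H_m\|_2\le C$. As $\operatorname{Var}H_m\le Cm$, we obtain $m\tau=\operatorname{Var}H_m+O(\sqrt m)$. Now apply Lemma 1. ∎

### 6.2 Isolating the difficult term

For $B\sim\mathrm{Poi}(b)$, define

$$\varphi(b)=\mathbb E\big[(-1)^B1\{B\ge2\}\big]=e^{-2b}-e^{-b}+be^{-b},\qquad
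\Gamma_j=\frac1m\sum_za_z^2\mu_{jz}^2\,\varphi(b_{jz}).$$

On $\mathcal P_k$ we have $a_z\le b_{jz}/\eta$. Therefore

$$\sum_za_z^2e^{-b_{jz}/2}\le C\sum_za_z\le Cm,\qquad|\Gamma_j|\le C. \tag{4}$$

**Lemma 3.** *On $\mathcal P_k$, $\ \|\hat\tau_0-\tau-\sum_j\beta_j^2\Gamma_j\|_2\le C/\sqrt m$.*

*Proof.* First use a sample of size $M$. The cells are then independent, and so are the groups within each cell. Fix a cell and define the symmetric bilinear form

$$\mathcal D(f,g)=\operatorname{Cov}(f,g)-\mathbb E\sum_{o\in\mathbf c}\big(f(\mathbf c)-f(\mathbf c-o)\big)\big(g(\mathbf c)-g(\mathbf c-o)\big).$$

If $f=\sum_{o\in\mathbf c}\ell(o)$, the Poisson identity $\mathbb E\sum_{o\in\mathbf c}\ell(o)g(\mathbf c-o)=\mathbb Ef\,\mathbb Eg$ gives $\mathcal D(f,g)=0$.

If $j\ne j'$, both terms of $\mathcal D(t_j,t_{j'})$ equal $a\,\mathbb E\bar Y_j\,\mathbb E\bar Y_{j'}$. So this also vanishes.

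For $\mathcal D(t_j,t_j)$, drop the subscripts. We have

$$\operatorname{Var}t=a\,\mathbb E\bar Y^2+a^2\operatorname{Var}\bar Y,\qquad\sum_{o\in\mathbf c}\big(t(\mathbf c)-t(\mathbf c-o)\big)^2=A\bar Y^2+A^2Q'.$$

Let $v$ be the outcome variance in this group and cell. Then

$$\operatorname{Var}\bar Y=v\,\mathbb E\frac{1\{B\ge1\}}B+\mu^2(e^{-b}-e^{-2b})=\mathbb EQ-\mu^2\varphi(b).$$

Since $\mathbb EA(A-1)=a^2$, it follows that $\mathcal D(t,t)=\mathbb Ew-a^2\mu^2\varphi(b)$.

Expand $\mathcal D(h,h)$, sum over cells, and use $\mathbb E\sum_{i\le M}\zeta_i=m\gamma$. Lemma 2 becomes

$$\tau+\sum_j\beta_j^2\Gamma_j=\frac{\mathbb E\sum_i\zeta_i^2}m-\Big(\frac{\mathbb E\sum_i\zeta_i}m\Big)^2+\sum_j\beta_j^2\,\frac{\mathbb E\sum_zw_j}m+O(m^{-1/2}), \tag{5}$$

where the expectations are taken at sample size $M$.

It remains to compare (5) with $\hat\tau_0$. The difference $t_j(\mathbf c)-t_j(\mathbf c-o_i)$ equals

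- $\bar Y_j$, if $o_i$ is in the weight group;
- $A(Y_i-\bar Y_j)/(B_j-1)$, if $o_i$ is in group $j$ and $B_j\ge2$;
- $AY_i$, if $o_i$ is in group $j$ and $B_j=1$;
- zero otherwise.

It is thus a finite sum of bounded functions of $o_i$ times cell functions of order $0$. So the within-cell sums of $\zeta_i$ and $\zeta_i^2$ are polynomials in $(\beta,\theta)$ whose coefficients are $C$-regular.

Consequently, $\hat\tau_0$ is a fixed polynomial in $\hat\beta$, $\hat\theta$ and finitely many averages $G_m/m$ of $C$-regular functions. The main term of (5) is the same polynomial at the bounded arguments $\beta$, $\theta$ and $\mathbb EG_M/m$. By Lemmas 1 and 2, each argument has error at most $C/\sqrt m$ in every fixed $L^q$. Hölder's inequality finishes the proof. ∎

### 6.3 Estimating the difficult term

**Lemma 4.** *On $\mathcal P_k$, $\ \|\hat\Gamma_j-\Gamma_j\|_2\le C\,r(m,k)$ and $\|\hat\Gamma_j\|_4\le C$.*

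*Proof.* Drop the subscript $j$. For $B\le1$, the quantity $\bar Y^2-Q$ is zero. For $B\ge2$, it is the average of $Y_iY_{i'}$ over distinct pairs in the group. It then has conditional mean $\mu^2$ and absolute value at most one.

Hence $|u|\le N^21\{B\le L\}$. The first and second differences of $u$ vanish when $B>L$. Otherwise they are at most $16(N+1)^2$, and $N+1\le(L+1)\Lambda$. So $u$ is $CL^3$-regular.

*Bias.* At sample size $M$, we have $\mathbb Eu=a^2\mu^2\varphi_L(b)$, where

$$\varphi_L(b)=\mathbb E[(-1)^B\omega(B)1\{B\ge2\}].$$

Following Orlitsky et al. [2016], average the Taylor remainder

$$\sum_{n>i}\frac{(-b)^n}{n!}=-\int_0^be^{s-b}\frac{(-s)^i}{i!}\,ds$$

over $i\sim\mathrm{Bin}(L,\frac12)$. After multiplying by $e^{-b}$ and removing the term $n=1$, this gives

$$\varphi(b)-\varphi_L(b)=2^{-L}\Big(be^{-b}-e^{-2b}\int_0^be^s\mathcal L_L(s)\,ds\Big).$$

By (F5), the absolute value is at most $2e^{-b/2}/m$. By (4) and Lemma 1, the bias of $\hat\Gamma$ at sample size $m$ is at most $CL^3/m$.

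*Variance.* At sample size $M$, inequality (2) gives

$$\mathbb Eu(\mathbf c_z)^2\le\min\big\{(L+1)^4\,\mathbb E\Lambda^4,\ (L+1)^3\,\mathbb E[N\Lambda^3]\big\}\le C\min\{L^4,\ L^3mP(z)\}.$$

The second bound uses the Poisson identity $\mathbb E[N\Lambda(\mathbf c_z)^3]=mP(z)\,\mathbb E\Lambda(\mathbf c_z+o)^3$. Summing over the independent cells and applying Lemma 1,

$$m^2\operatorname{Var}\hat\Gamma\le C\min\{kL^4,\ mL^3\}+CL^6\sqrt m\le Cm^2r(m,k)^2.$$

Finally, Lemma 1 and (4) give $\|\hat\Gamma\|_4\le C+CL^3/\sqrt m\le C$. ∎

**Proof of the upper bound in Theorem 1, and of Theorem 2(a).** By Lemmas 2 and 4,

$$\|\hat\beta_j^2\hat\Gamma_j-\beta_j^2\Gamma_j\|_2\le\beta_j^2\|\hat\Gamma_j-\Gamma_j\|_2+\|\hat\beta_j^2-\beta_j^2\|_4\|\hat\Gamma_j\|_4\le C\,r(m,k).$$

Adding Lemma 3 gives $\|\hat\tau-\tau\|_2\le C\,r(m,k)$. A wrong selection requires the two absolute estimation errors to sum to at least $|\tau_1-\tau_2|$. Markov's inequality for the square of this sum gives Theorem 2(a). ∎

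## 7 Examples

### 7.1 Two priors that differ in the parity of a count

Lemma 3 reduces the lower bound to a lower bound for $\Gamma_j$. We construct two priors on a Poisson mean under which the laws of the count differ, to leading order, only in the weight of even and odd values.

**Lemma 5.** *Fix $\varepsilon\in(0,1]$. There is $c_0>0$ such that, for all large $K$ and $\lambda=c_0\log K$, there are distributions $\pi_0,\pi_1$ on $[\lambda,(1+\varepsilon)\lambda]$ with the following properties.*

1. *Each puts mass at least $1-K^{-1/4}$ at $\lambda$.*
2. *Draw $b_1,\dots,b_K$ independently from $\pi_i$, and then independent counts $B_z\sim\mathrm{Poi}(b_z)$. The two laws of $(B_z)_{z\le K}$ are within $1/8$ in total variation.*
3. *The signed measure $\nu=8\sqrt K(\pi_1-\pi_0)$ satisfies, as $K\to\infty$,*
$$\int e^{-2b}d\nu=1+o(1),\qquad\int e^{-b}d\nu=o(1),\qquad\int be^{-b}d\nu=o(1).$$

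*Proof.* Put $\Omega=6e/\varepsilon$ and $D=\lceil8e\Omega^2\lambda\rceil$. Take the nodes $x_i=\lambda(1+\varepsilon i/D)$ for $0\le i\le D$. Let $l_i$ be the Lagrange weights for extrapolating from these nodes to the point $-\lambda$. Then

$$\sum_il_ix_i^n=(-\lambda)^n\quad(n\le D),\qquad\sum_i|l_i|\le\sum_i\frac{(3D/\varepsilon)^D}{i!\,(D-i)!}\le\Omega^D.$$

Let $\sigma=\sum_il_ie^{x_i-\lambda}\delta_{x_i}$. Its total variation norm is at most $e^\lambda\Omega^D$. This is at most $K^{1/4}$ when $c_0$ is small and $K$ is large.

With $q_n=e^{-\lambda}\lambda^n/n!$, write

$$\int e^{-b}\frac{b^n}{n!}\,d\sigma=q_n\sum_il_i(x_i/\lambda)^n=q_n\big((-1)^n+\xi_n\big). \tag{6}$$

Here $\xi_n=0$ for $n\le D$, and $|\xi_n|\le2(2\Omega)^n$ for $n>D$. Therefore

$$\sum_nq_n\xi_n^2\le4\sum_{n>D}\Big(\frac{4e\Omega^2\lambda}n\Big)^n\le4\cdot2^{-D}=o(1).$$

Summing (6) over $n$ shows that $\sigma(\mathbb R)=e^{-2\lambda}+o(1)=o(1)$.

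Put $\nu=\sigma-\sigma(\mathbb R)\delta_\lambda$. This measure has total mass zero. It satisfies (6) with new errors $\xi_n'$, for which $\sum_nq_n\xi_n'^2=o(1)$. The alternating sum of these equations gives $\int e^{-2b}d\nu=1+o(1)$. The equations for $n=0,1$ give the other two claims in part 3.

The positive and negative parts of $\nu$ have the same mass $s\le K^{1/4}$. With $t=1/(8\sqrt K)$, define

$$\pi_1=(1-ts)\delta_\lambda+t\nu_+,\qquad\pi_0=(1-ts)\delta_\lambda+t\nu_-.$$

Part 1 holds by construction. Under $\pi_0$, a count equals $n$ with probability at least $q_n/2$. So the $\chi^2$ divergence between the two laws of one count is at most $2t^2(1+o(1))\le3/(64K)$. For $K$ independent counts it is at most $e^{3/64}-1$. The total variation distance is at most $\frac12\sqrt{e^{3/64}-1}<1/8$. ∎

### 7.2 Proof of the lower bound in Theorem 1

**Small domains.** Use a single cell with $X$ uniform, and let $Y=0$ when $X\ne x^*$. Given $X=x^*$, let $Y$ equal each of $\pm1$ with probability $\vartheta/2$, and $0$ otherwise.

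For the front door, $\tau=\vartheta/d$. For the back door, $\tau=\vartheta\,m\,\mathbb E[1\{n_*>0\}/n_*]$, where $n_*$ counts the records with $X=x^*$. In both cases $\tau$ is linear in $\vartheta$, with slope at least $1/d$.

For small $c$, the sample laws at $\vartheta=\frac12\pm c/\sqrt m$ are within $1/4$ in total variation. The two-point method gives a lower bound of order $m^{-1/2}$. This proves the theorem when $k<C_1m/\log^4m$, for any fixed $C_1$.

**Large domains.** Let $k\ge C_1m/\log^4m$, with $C_1\ge1$. Let $K$ be the largest even integer at most $\min\{k/3,\ c_1m/\log m\}$, where $c_1$ is a small constant. Apply Lemma 5 with $\varepsilon=\min\{1,\ 1/\eta-d\}$, and put

$$\Delta=\lambda^2\sqrt K/m.$$

Then $\lambda\asymp\log m$ and $\Delta\asymp r(m,k)$. Taking $C_1$ and $m$ large makes $\Delta\sqrt m$ exceed any given constant.

Let $x_1$ be the treatment value that forms outcome group $1$. Draw $b_1,\dots,b_K$ from $\pi_i$ and define $P$ as follows.

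- In each cell $z=1,\dots,K$, set $mP(x_1,z)=b_z$, set $mP(x,z)=\lambda$ for $x\ne x_1$, and let $Y=1\{X=x_1\}$.
- Cell $0$ receives the remaining mass. In it, $X$ is uniform and $Y=0$.

All treatment probabilities are at least $1/(d+\varepsilon)\ge\eta$, so $P\in\mathcal P_k$. Choose $c_1$ so that $((d+1)\lambda+2)K\le m/16$. The nonzero cells then have total mass at most $1/16$.

*The priors are hard to distinguish.* Given the counts of $(x,z)$ in the nonzero cells, the law of the sample does not depend on $(b_z)$. By (F4), these counts are within $1/16$ in total variation of independent Poisson counts. By Lemma 5(2), the two mixture laws of the sample are within $1/8+2/16=1/4$. Hence

$$\text{the two error probabilities of any test between the priors sum to at least }3/4. \tag{7}$$

*The priors separate $\Gamma_1$.* We have $\Gamma_j=0$ for $j\ne1$, and

$$\Gamma_1=\frac{a^2}m\sum_{z=1}^K\varphi(b_z).$$

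Here $a=\lambda$ for the front door and $a=(d-1)\lambda$ for the back door. By Lemma 5(3), the two prior means of $\Gamma_1$ differ by at least $\Delta/9$. By Lemma 5(1), both prior standard deviations are $O(\lambda^2K^{3/8}/m)=o(\Delta)$.

*Reduction.* Suppose that $\tilde\tau$ has root mean squared error at most $\epsilon$ throughout $\mathcal P_k$. Put $\tilde\Gamma=(\hat\tau_0-\tilde\tau)/\hat\beta_1^2$, or zero if $\hat\beta_1=0$. Lemmas 2 and 3, inequality (4) and $\beta_1\ge\eta$ show that

$$|\tilde\Gamma-\Gamma_1|\le C(\epsilon+m^{-1/2})$$

with probability at least $0.9$.

If the right side were below $\Delta/20$, choosing the prior mean nearer to $\tilde\Gamma$ would give a test with both error probabilities at most $0.1+o(1)$. This contradicts (7). Hence $\epsilon\ge\Delta/(20C)-m^{-1/2}\ge c\Delta$. ∎

### 7.3 Sign models

A *sign model* has a binary treatment, $x^*=1$, and $Y=(1-X)s_Z$ for fixed values $s_z\in\{-1,0,1\}$. It is realized on the chain diagram by

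$$X=U,\qquad V_1=Z,\qquad V_2=s_Z,\qquad Y=(1-U)V_2.$$

The triple $(X,V_2,Y)$ is again a sign model. Write $a_z=mP(1,z)$, $b_z=mP(0,z)$, $\beta=P(X=0)/P(X=1)$, and

$$F(a,b)=a(1-e^{-b})+a^2(e^{-b}-e^{-2b}).$$

**Lemma 6.** *In a sign model, the front-door estimator satisfies*

$$\tau=\frac{\beta^2}m\sum_zs_z^2F(a_z,b_z)+O\big(m^{-1/2}+|E_1|+|E_2|\big),$$

*where $E_1=\frac1m\sum_zs_za_z(1-e^{-b_z})$ and $E_2=\frac1m\sum_zs_za_zb_ze^{-b_z}$.*

*Proof.* Here $t(\mathbf c_z)=s_zA\,1\{B>0\}$. At sample size $M$, the sum $T$ has mean $mE_1$ and variance $\sum_zs_z^2F(a_z,b_z)$. This variance is at most $(1+\kappa)m$, because $a_z\le\kappa(1+b_z)$.

Lemma 1 gives $|\theta|\le C(|E_1|+1/m)$. Since $XY=0$, we have $|\ell|\le C|\theta|$ and $\mathbb E\ell=0$. Therefore

$$\operatorname{Var}H_M=\beta^2\sum_zs_z^2F(a_z,b_z)+O(m|\theta|).$$

The leave-one-out differences of $t$ in cell $z$ sum to $s_zA(1\{B>0\}+1\{B=1\})$. So $\gamma=\beta(E_1+E_2)$. Since $|E_1|,|E_2|\le1$, Lemma 2 gives the claim. ∎

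**Proof of Theorem 2(b).** Use the large-domain construction of Section 7.2 for the law of $(X,V_1)$, with $d=2$ and $x_1=0$. Add an even number $K'\le K$ of cells with $a_z=b_z=1$, taking their mass from cell $0$. The number $K'$ is the same under both priors and is chosen below.

Define the outcome by a sign model. In each of the two blocks of cells, give half the sign $+1$ and half the sign $-1$. Put $s_0=0$. Both $V_1$ and $V_2$ then give distributions in $\mathcal P_k$. The nonzero cells still have mass at most $1/16$, so the proof of (7) is unchanged.

For $V_1$, the terms $E_1$ and $E_2$ have prior mean zero and standard deviation $O(\lambda K^{3/8}/m)=o(m^{-1/2})$.

For $V_2$, both nonzero cells have $a=(K\lambda+K')/2$ and $b\ge a$. Thus $F(a,b)=a+O(1)$, and $E_1,E_2=O(1/m)$.

Since $F(1,1)=1-e^{-2}$, Lemma 6 gives, with prior probability $1-o(1)$,

$$\tau_1-\tau_2=\frac{\beta^2}m\big(W-e^{-2}K'\big)+O(m^{-1/2}),\qquad W=\sum_{z=1}^K\big(F(\lambda,b_z)-\lambda\big).$$

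For large $\lambda$, each summand of $W$ lies in $(0,\lambda^2e^{-\lambda}]$. So its prior means $W_0,W_1$ are positive and $o(K)$. By Lemma 5,

$$W_0-W_1=(1+o(1))\,\lambda^2\sqrt K/8,$$

and both prior standard deviations of $W$ are $o(\lambda^2\sqrt K)$.

Let $K'$ be an even integer nearest to $e^2(W_0+W_1)/2$. Then $K'\le K$ for large $m$. Note that $\beta\ge1$, and take $C_1$ large. With prior probability $1-o(1)$, we then have $\tau_1-\tau_2\ge\Delta/20$ under $\pi_0$, and $\tau_1-\tau_2\le-\Delta/20$ under $\pi_1$.

A selection rule is therefore a test between the priors. By (7), it errs with probability at least $3/8-o(1)$ under one of them. So some model with $|\tau_1-\tau_2|\ge\Delta/20$ has error probability at least $1/3$. ∎

**Proof of Theorem 3.** Take a sign model with $K$ cells having $(a_z,b_z)=(\rho,1)$, half with each sign. Put the remaining mass in a cell with sign $0$ and the same treatment probability. Then $\beta=1/\rho$.

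The causal effect is zero. Exchanging the positive and negative cells preserves the law of $(X,V_1)$ and negates both estimators. So both are unbiased.

By assumption, any error of order $m^{-1/2}\log^Cm$ is $o(K/m)$. We use this throughout.

*True variance.* Here $E_1=E_2=0$. For $V_1$, Lemma 6 gives the limit $F(\rho,1)/\rho=(1-e^{-1})(1+\rho/e)$. For $V_2$, the two nonzero cells have $(a,b)=(\rho K/2,\ K/2)$, and the limit is $1$. By Theorem 1, $\hat\tau$ has the same limits.

*Fisher plug-in.* On the observed support, the centered gradient of $\psi$ is

$$\big(1\{X=0\}-\hat P(X=0)\big)\hat\theta+1\{X=1\}\,\hat\beta\,\big(s_Z1\{B_Z>0\}-\hat\theta\big).$$

Lemma 2 gives $\hat\theta=O_P(m^{-1/2})$ and $\hat\beta\to1/\rho$ in probability. Hence

$$\hat\tau_{PI}=\frac{\hat\beta^2}m\sum_zs_z^2A_z1\{B_z>0\}+O_P(1/m).$$

The summand is $C$-regular, with Poisson mean $s_z^2a_z(1-e^{-b_z})$. Lemma 1 gives the limits $1-e^{-1}$ and $1$.

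*Bootstrap.* The empirical distribution is itself a sign model, with $(A_z,B_z)$ in place of $(a_z,b_z)$. With probability tending to one, $\hat P(X=1)\ge1/3$ and $\kappa(\hat P)\le\log m$. For the $K$ small cells, the bound on $\kappa$ follows from a binomial tail bound and a union bound. For cell $0$ and the cells of $V_2$, it follows from (2).

Lemma 6 therefore applies to $\hat P$, with a constant of at most $\log^Cm$. The empirical versions of $E_1$ and $E_2$ are averages of $C$-regular functions and have mean zero. By Lemma 1 they are $O_P(m^{-1/2})$. Thus

$$\hat\tau_{BS}=\frac{\hat\beta^2}m\sum_zs_z^2F(A_z,B_z)+o_P(K/m).$$

The function $F(A,B)$ is also $C$-regular. For independent $A\sim\mathrm{Poi}(a)$ and $B\sim\mathrm{Poi}(b)$, we have $\mathbb Ee^{-iB}=g_i^{\,b}$, and so

$$\mathbb EF(A,B)=a(1-g_2^{\,b})+a^2(g_1^{\,b}-g_2^{\,b}).$$

Lemma 1 now gives the last column of the table. ∎

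## 8 Limitations

- **Variance is not mean squared error.** For large $k$, the estimators can have substantial bias [Zeng et al. 2024]. The two criteria agree for unbiased estimators, as in Theorem 3.
- **The target is the variance at the actual sample size.** When many cells are sparse, this can differ from the fixed-distribution asymptotic variance. Our results do not contradict the fixed-domain findings of Raichev et al. [2026].
- **The conventions matter.** Theorem 3 uses the empty-cell conventions of Sections 1 and 3. Smoothed versions of the two existing methods are not analyzed, although the lower bounds apply to every estimator of $\tau$.
- **The scope is two families of estimands.** We do not treat general identification formulas or shrinking overlap. The errors are additive, and the constants are not optimized.

## 9 Conclusion

With bounded outcomes and fixed overlap, the finite-sample variance of an empirical back-door or front-door estimator can be estimated at a nearly parametric rate, however large the adjustment set is. The bootstrap and the Fisher plug-in do not achieve this for the front door. The remaining factor $\log^{3/2}m$ cannot be removed, either for estimating the variance or for selecting between two front-door sets.

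## References

- A. Abadie and G. W. Imbens (2008). On the failure of the bootstrap for matching estimators. *Econometrica* 76.
- A. D. Barbour and P. Hall (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.
- M. D. Cattaneo, M. Jansson and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. *JASA* 113.
- B. Efron and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics* 9.
- B. Efron and R. Thisted (1976). Estimating the number of unseen species: How many words did Shakespeare know? *Biometrika* 63.
- A. Gnedin, B. Hansen and J. Pitman (2007). Notes on the occupancy problem with infinitely many boxes. *Probability Surveys* 4.
- I. J. Good and G. H. Toulmin (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.
- A. Orlitsky, A. T. Suresh and Y. Wu (2016). Estimating the number of unseen species: A bird in the hand is worth $\log n$ in the bush. arXiv:1511.07428.
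- Y. Polyanskiy and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- X. Qiu et al. (2024). Clarifying the role of the Mantel–Haenszel risk difference estimator in randomized clinical trials. arXiv:2408.12541.
- A. K. Raichev, R. Dechter, J. Tian and A. Ihler (2026). Variance estimation and selecting estimands for causal effect queries. Poster; conference version in UAI 2026, PMLR 337:5643–5660.
- G. Szegő (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
- Y. Wu and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.
- Z. Zeng, S. Balakrishnan, Y. Han and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
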